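\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}

\title{Optimal allocation for exact confidence intervals in randomized experiments with binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

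\begin{abstract}
In a randomized experiment with binary outcomes, inverting permutation tests yields a confidence interval for the average causal effect that is valid at every sample size. We ask how $n$ subjects should be divided between treatment and control to make this interval short. Equal groups are optimal to first order, but we show that they are not optimal to second order. Moving a single subject to the other group reduces the expected length by at least $(1-o(1))/n$ for every nondegenerate population, and by $(2+o(1))/n$ for almost every one. At the $95\%$ level, the latter gain is worth more than $\sqrt n$ additional subjects. On average over a diffuse prior, no allocation does asymptotically better, and even assignment by coin flips improves on equal groups. When the treatment has no effect and the event rate is near one half, the optimal imbalance is instead asymptotic to $\gamma_*n^{3/4}$, for a constant $\gamma_*$ that we identify. We also give a closed formula that equals the exact interval in balanced experiments with probability tending to one.
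\end{abstract}

\section{Introduction}

An investigator planning a trial must decide how many of the subjects to treat. The usual choice is one half. If the outcome is binary, such as recovery from an illness, the trial can later be analyzed with an exact confidence interval that is justified by the randomization alone.

This article asks whether these two choices belong together. We begin with the statistical context, then recall the interval and describe our results.

\subsection{Statistical Background}

Suppose that subject $j$ has fixed potential outcomes $y_j(1),y_j(0)\in\{0,1\}$ under treatment and control. A uniformly random set of $m$ of the $n$ subjects is treated, and the goal is inference on
\[
\tau(\bs y)=\frac1n\sum_{j=1}^n\big(y_j(1)-y_j(0)\big).
\]
The standard estimator is the difference $T$ between the event rates in the two groups.

The case for taking $m=n/2$ rests on the variance of $T$, whose worst case is smallest at this allocation. In the same spirit, Sudijono, Dobriban, and Tchetgen Tchetgen show that balanced complete randomization dominates assignment by coin flips for the mean squared error of $T$ \cite[Theorem 4.1]{SDT}.

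Exact procedures also depend on the lattice that supports $T$. For independent binomial samples, it is known that unequal sample sizes can increase the power of exact tests \cite{DJ}. Decrouez and Hall showed that the lattice term in the Edgeworth expansion of a sum of two independent means depends on the arithmetic of the ratio of sample sizes \cite{DH13}. They then proposed splitting one binomial sample into parts of sizes about $n/2\pm0.15n^{3/4}$, to damp the oscillating coverage of approximate intervals \cite{DH14}; see also \cite{Thulin}. The idea that slight imbalance reduces discreteness comes from these works.

\subsection{Permutation Intervals}

Call a table $\bs w$ of potential outcomes \emph{possible} if it agrees with everything observed. Let $\widetilde T$ be the estimator computed from $\bs w$ under a fresh randomization, and set
\begin{equation}\label{e:p}
p(\bs w)=\P\big(|\widetilde T-\tau(\bs w)|\ge|T-\tau(\bs w)|\big).
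\end{equation}
A possible table is \emph{accepted} if $p(\bs w)\ge\alpha$. The interval $\mathcal I_\alpha=[L,U]$ of Rigdon and Hudgens is the convex hull of the effects of the accepted tables \cite{RH}. It has coverage at least $1-\alpha$ for all $n$, $m$, and $\bs y$.

Later work has concentrated on computing $\mathcal I_\alpha$. For equal groups, Li and Ding needed $O(n^2)$ permutation tests \cite{LD}, and Aronow, Chang, and Lopatto reduced this to $O(n\log n)$ \cite{ACL}. Less is known about its length. An upper bound of order $n^{-1/2}$ appears in \cite{ACL}, Zhang proves a similar bound for a Bernoulli analogue \cite{Zhang}, and \cite{SDT} compares expected lengths numerically.

Our question is prompted by Tables 2 and 3 of \cite{ACL}. With $100$ subjects, changing the split from 50:50 to 60:40 lengthens the median Wald interval in both simulated scenarios. However, the median permutation interval becomes \emph{shorter}, going from $0.37$ to $0.36$ in one scenario and from $0.26$ to $0.25$ in the other. The two tables use different Monte Carlo procedures, so this is only a hint.

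The binomial theory does not settle the matter. The interval $\mathcal I_\alpha$ maximizes over all possible tables, so it exploits the least favorable position of the lattice available to it. Moreover, the observed groups are dependent. For a table with no individual effects, $\widetilde T$ lies on a coarse lattice at every allocation.

\subsection{Design Perspective and Main Results}

Write $m=n/2+d$, and let $\Lambda_d$ be the expected length of $\mathcal I_\alpha$. We first find the length up to an error of order $1/n$. The leading term is minimized at $d=0$ whatever the two event rates are, so there is no analogue of Neyman allocation. Only imbalances $d=O(n^{3/4})$ can compete with equal groups.

We then resolve the term of order $1/n$. For every population in which at least three of the four pairs of potential outcomes occur in positive proportion, we prove that
\[
\Lambda_{\pm1}\le\Lambda_0-\frac{1-o(1)}{n}.
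\]
Outside a null set of proportions, the gain is $(2+o(1))/n$. To obtain this gain from the leading term at the $95\%$ level, one would have to recruit more than $\sqrt n$ further subjects. Nothing about the analysis changes, and coverage remains guaranteed.

Finally, we optimize over $d$ when the population is drawn from a prior. For the priors we consider, $d=0$ is asymptotically the worst choice among all $d=o(n^{3/4})$. For a diffuse prior, $d=1$ is asymptotically optimal. For a prior on populations with no effect, there is a transition. Either $d=1$ is again asymptotically optimal, or every optimal allocation has $|d|\sim\gamma_*n^{3/4}$. We give an explicit criterion that decides between these cases.

These results are asymptotic, with $\alpha$ fixed. They concern the choice of design for the interval $\mathcal I_\alpha$, and we make no claim of optimality among all confidence procedures.

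\subsection{Outline}

Section~\ref{s:prelim} fixes notation and states the results we use. Section~\ref{s:basic} gives the first-order theory and an expansion of the $p$-value. Section~\ref{s:balanced} treats equal groups and the transfer of one subject, and Section~\ref{s:general} optimizes over allocations. Section~\ref{s:open} lists open problems. The proofs are in Appendices~\ref{a:basic} through~\ref{a:general}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

Throughout, $n$ is even and large, $\alpha\in(0,1)$ is fixed, and
\[
m=\frac n2+d,\qquad \theta=\frac mn,\qquad \eta=2\theta-1=\frac{2d}{n},\qquad z=\Phi^{-1}(1-\alpha/2).
\]
Here $\Phi$ is the standard normal distribution function, and $\phi$ is its density. We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for the distance from $x$ to $\Z$, and $\psi(x)=\frac12-\{x\}$.

The \emph{type} of subject $j$ in a table $\bs w$ is $(w_j(1),w_j(0))$, and $v_{ab}$ counts the subjects of type $(a,b)$. We set
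\[
\tau(\bs w)=\frac{v_{10}-v_{01}}n,\qquad c(\bs w)=\frac{v_{10}+v_{01}}n,\qquad \mu(\bs w)=\frac{v_{11}-v_{00}}n,
\]
and drop the argument when it is clear. The \emph{event rates} of $\bs w$ are the means of $w_j(1)$ and of $w_j(0)$. Their sum is $1+\mu$.

Let $Z_j$ be the treatment indicators and $\widetilde Z_j$ those of a fresh randomization. Let $n_{ab}$ count the subjects with $Z_j=a$ and observed outcome $b$, and put
\[
\hat p_1=\frac{n_{11}}m,\qquad \hat p_0=\frac{n_{01}}{n-m},\qquad T=\hat p_1-\hat p_0,\qquad \hat\mu=\hat p_1+\hat p_0-1.
\]
Since $nT=2(n_{11}-n_{01})-2d(1+\hat\mu)$, we have
\begin{equation}\label{e:mod}
nT\equiv-2d\hat\mu\pmod 1.
\end{equation}
The effects of the possible tables form the set $\mathcal C$ of multiples of $1/n$ between $-(n_{10}+n_{01})/n$ and $(n_{11}+n_{00})/n$. An empty interval is given length zero.

The data are \emph{$\delta$-interior} if $\theta,\hat p_0,\hat p_1\in[\delta,1-\delta]$, where $\delta\in(0,1/2)$. Positive constants $\kappa$ and $C$ may depend on $\alpha$ and $\delta$, and may change from line to line. Exchanging the outcome labels $0$ and $1$ negates $T$, $\hat\mu$, and $\mathcal I_\alpha$. We therefore analyze $U$ and obtain $L$ by relabeling.

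\subsection{Previous Work}

We use three facts about sampling without replacement. First, for real $a_j$ with mean $\bar a$, the sum $X=\sum_jZ_ja_j$ has variance $\sigma_X^2=\frac{n\theta(1-\theta)}{n-1}\sum_j(a_j-\bar a)^2$. Bolthausen's theorem \cite{Bolthausen} gives, with an absolute constant,
\begin{equation}\label{e:BE}
\sup_x\Big|\P\Big(\frac{X-\E X}{\sigma_X}\le x\Big)-\Phi(x)\Big|\le\frac{C}{\sigma_X^3}\sum_j|a_j-\bar a|^3.
\end{equation}
Second, the number $H$ of treated subjects in a fixed set of size $k$ satisfies Hoeffding's inequality $\P(|H/k-\theta|\ge\eps)\le2e^{-2k\eps^2}$ \cite{Hoeffding}. Third, every hypergeometric variable $H$ is distributed as a sum of independent Bernoulli variables \cite{VM}. In particular,
\begin{equation}\label{e:VM}
|\E e^{\ii xH}|\le\exp\big(-2\var(H)\sin^2(x/2)\big).
\end{equation}

\section{Basic Properties}\label{s:basic}

The results of this section are proved in Appendix~\ref{a:basic}. Given a possible table, let $nA$ and $nB$ be the sums of $w_j(1)-w_j(0)$ over the observed treatment and control groups. Then $\tau=A+B$, and we set $\zeta=B-A$.

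\begin{lem}\label{l:variance}
As $\bs w$ ranges over possible tables, $(A,B)$ ranges over the points of $n^{-1}\Z^2$ in
\[
\mathcal B=[-n_{10}/n,\,n_{11}/n]\times[-n_{01}/n,\,n_{00}/n].
\]
We have $c\ge|A|+|B|=\max(|\tau|,|\zeta|)$, and equality is attained for each $(A,B)$. The variance of $n\widetilde T$ is $\sigma^2=n^2V/(n-1)$, where
\begin{equation}\label{e:V}
V=\frac{1-\nu^2}{1-\eta^2}-c,\qquad \nu=\hat\mu+\zeta-\eta(\tau-T).
\end{equation}
\end{lem}

We call a possible table \emph{minimal} if $c=|A|+|B|$. Maximizing \eqref{e:V} at $\eta=0$ leads to
\begin{equation}\label{e:Q}
\begin{aligned}
Q(\mu,\tau)&=\max_{\zeta\in\mathbb R}\big(1-(\mu+\zeta)^2-\max(|\tau|,|\zeta|)\big)\\
&=\begin{cases}
1-|\tau|,&|\mu|\le|\tau|,\\
1-|\tau|-(|\mu|-|\tau|)^2,&|\tau|\le|\mu|\le|\tau|+\frac12,\\
\frac54-|\mu|,&|\mu|\ge|\tau|+\frac12.
\end{cases}
\end{aligned}
\end{equation}
In the three cases, the maximizer $\zeta^*(\mu,\tau)$ is $-\sgn(\mu)$ times $|\mu|$, $|\tau|$, and $|\mu|-\frac12$, respectively. The choice $\zeta=0$ would give the variance bound of Robins \cite{Robins}. The function $Q$ is concave, it is at least $1-\max(|\mu|,|\tau|)$, and it satisfies $|\partial_\mu Q|+|\partial_\tau Q|=1$ almost everywhere.

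For a general allocation, let
\begin{gather*}
J=\big[(1-\theta)\hat p_1,\,(1-\theta)\hat p_1+\theta\big]\cap\big[\theta\hat p_0,\,\theta\hat p_0+1-\theta\big],\\
\widehat V=\max_{s\in J}\left(\frac{s(1-s)}{\theta(1-\theta)}-|s-\hat p_1|-|s-\hat p_0|\right).
\end{gather*}
The next proposition shows that equal groups are optimal to first order.

\begin{prop}\label{p:first}
Uniformly over $\delta$-interior data, both $n(U-T)$ and $n(T-L)$ equal $z(n\widehat V)^{1/2}+O(1)$, and
\begin{equation}\label{e:compare}
2\delta^2\eta^2\le\widehat V-Q(\hat\mu,T)\le C\eta^2.
\end{equation}
If $\theta$ and the event rates of $\bs y$ lie in $[\delta,1-\delta]$, then
\begin{equation}\label{e:first}
\kappa d^2n^{-3/2}-C\le n(\Lambda_d-\Lambda_0)\le Cd^2n^{-3/2}+C.
\end{equation}
\end{prop}

\begin{remark}
The limiting coverage of the balanced interval was raised as a problem in \cite{ACL}. Suppose the parameters of $\bs y$ converge to $\mu,\tau,c$, with limiting event rates in $(0,1)$ and $1-\mu^2-c>0$. By Proposition~\ref{p:first} and \eqref{e:BE}, the coverage tends to
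\[
2\Phi\Big(z\sqrt{Q(\mu,\tau)/(1-\mu^2-c)}\Big)-1.
\]
This can exceed $1-\alpha$ even when no subject is affected by the treatment. It is about $0.98$ in the second scenario of \cite{ACL}.
\end{remark}

To go further, we must know $p(\bs w)$ to within $o(n^{-1/2})$. Fix a possible table with $\tau>T$, and put
\[
t=n(\tau-T),\qquad t'=(1-\eta^2)t,\qquad D=\sum_j\widetilde Z_j\big(w_j(1)-w_j(0)\big).
\]
Let $\sigma_D$ be the standard deviation of $D$, and let $\rho$ be its correlation with $\widetilde T$. Define
\begin{equation}\label{e:phase}
\beta=-d(\zeta+\eta\tau),\qquad \omega=2\eta\rho\sigma_Dt/\sigma.
\end{equation}
Let $\xi_1$ and $\xi_2$ be normal variables with means $\beta+\omega/2$ and $\beta-\omega/2$, and common variance $\eta^2\sigma_D^2(1-\rho^2)$. The \emph{lattice correction} of the table is
\begin{equation}\label{e:Delta}
\Delta=\E\psi(-\xi_1)+\E\psi(\xi_2-t').
\end{equation}
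The following lemma is an analogue of Esseen's expansion for lattice sums \cite{Esseen}.

\begin{lem}\label{l:expansion}
Consider a sequence of possible tables with $v_{11},v_{00}\ge\delta n$ and $nc\to\infty$. If $\eta\to0$ and $0<t=O(\sqrt n)$, then
\[
p(\bs w)=2\Phi\Big(-\frac{t-\Delta}{\sigma}\Big)+o(n^{-1/2}).
\]
Further, $\sigma_D^2\sim n(c-\tau^2)/4$, $1-\rho^2\ge\kappa$, and $|\rho|\le C(|\eta|+|\nu\tau|^{1/2})$.
\end{lem}

The hypothesis $nc\to\infty$ keeps us away from tables with no individual effects, whose exceptional parity was observed in \cite{ACL}. To interpret $\Delta$, note that for $x>0$,
\begin{equation}\label{e:count}
\psi(-\xi)+\psi(\xi-x)=x-\#\big((\xi+\Z)\cap(0,x)\big).
\end{equation}
The right side is at most $\{x\}$ whenever $\xi\notin\Z$. Informally, $t-\Delta$ counts the clusters of values of $\widetilde T$ that are less extreme than the observed one, and a table is accepted when this count is at most $z\sigma$.

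\section{Balanced Experiments}\label{s:balanced}

We call a sequence of populations $\bs y$ \emph{nondegenerate} if the four type proportions converge and at least three of the limits are positive. We denote the limits of $\mu(\bs y)$ and $\tau(\bs y)$ by $\mu_0$ and $\tau_0$. Both theorems in this section are proved in Appendix~\ref{a:balanced}.

\subsection{A Closed Formula}

When $d=0$, we have $\xi_1=\xi_2=0$ and $t'\in\Z$. Hence $\Delta=1$, its largest possible value. This determines the interval without any permutation tests.

\begin{thm}\label{t:closed}
For nondegenerate populations and $d=0$, with probability tending to one, $\mathcal I_\alpha$ is the convex hull of
\begin{equation}\label{e:closed}
\Big\{\tau\in\mathcal C:\ n|\tau-T|-1\le z\sqrt{nQ(\hat\mu,\tau)}\Big\}.
\end{equation}
\end{thm}

For example, take $\alpha=0.05$ and the counts $(n_{11},n_{10},n_{01},n_{00})=(2,6,8,0)$, $(6,4,4,6)$, and $(8,4,5,7)$. After scaling by $n$, formula \eqref{e:closed} gives $[-14,-5]$, $[-4,10]$, and $[-3,13]$. These are the three exact intervals in Table 1 of \cite{ACL}.

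\subsection{Moving One Subject}

With equal groups, every table places the values of $\widetilde T$ on the same lattice, and both thresholds in \eqref{e:p} lie on it. When $d=\pm1$, the values still form tight clusters, but a table displaces the clusters from the observed value by about $-d\zeta$ lattice spacings. The endpoints are decided by tables with $\zeta$ near $\zeta^*$, which is typically nonzero. The ties at the thresholds are then broken, at a negligible cost in variance.

\begin{thm}\label{t:one}
For nondegenerate populations and $d=\pm1$,
\[
\liminf_{n\to\infty}n(\Lambda_0-\Lambda_d)\ge1.
\]
If in addition $\mu_0\tau_0\ne0$ and $2|\mu_0|-|\tau_0|\ne1$, then $n(\Lambda_0-\Lambda_d)\to2$.
\end{thm}

The leading term of $\Lambda_0$ is $2z\sqrt{Q/n}$, with $Q\le1$. Reducing it by $2/n$ takes about $2\sqrt n/(z\sqrt Q)$ additional subjects. This is the comparison made in the introduction.

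\section{General Experiments}\label{s:general}

We now optimize over all $d$ with $\theta\in[\delta,1-\delta]$, for any fixed $\delta$. The endpoints are multiples of $1/n$, so for a single population the comparison can turn on rounding effects that depend on its exact counts. These counts are unknown when a trial is planned, and we average over them.

\begin{definition}
Let $\bs q$ be a random vector of type proportions, and let the population have counts $n\bs q+O(1)$. Put $\mu_0=q_{11}-q_{00}$, $\tau_0=q_{10}-q_{01}$, and $Q_0=Q(\mu_0,\tau_0)$.
\begin{enumerate}
\item The prior is \emph{diffuse} if $\bs q$ has a density supported in a compact subset of the open simplex.
\item The prior is \emph{null} if only the types $(1,1)$ and $(0,0)$ occur, and the event rate $q_{11}$ has a density supported in a compact subset of $(1/4,3/4)$. Then $Q_0=1-\mu_0^2$.
\end{enumerate}
The \emph{gain} of an allocation is $g_n(d)=n\,\E[\Lambda_0-\Lambda_d]$, where the expectation is over the prior.
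\end{definition}

The results below are proved in Appendix~\ref{a:general}. The first says that equal groups are worse than every nearby allocation.

\begin{thm}\label{t:worst}
Under a diffuse or null prior, if $d\ne0$ and $d=o(n^{3/4})$, then $\liminf g_n(d)\ge1$.
\end{thm}

Suppose instead that treatment is assigned by independent fair coin flips, and that $\mathcal I_\alpha$ is computed for the realized value of $m$. (If a group is empty, report $[-1,1]$.) This interval is exact conditionally on $m$.

\begin{cor}\label{c:coins}
Under a diffuse or null prior, the average length of $\mathcal I_\alpha$ is smaller with coin flips than with equal groups, by at least $(1-o(1))/n$.
\end{cor}

\subsection{Diffuse Priors}

\begin{thm}\label{t:diffuse}
Under a diffuse prior, $g_n(1)\to2$ and $\max_dg_n(d)\to2$.
\end{thm}

Thus one subject secures everything that the choice of allocation can offer, up to $o(1/n)$.

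\subsection{Null Priors}

We begin with a heuristic. When the treatment has no effect, the endpoints are of order $n^{-1/2}$. The tables that decide them have only about $\sqrt n$ affected subjects, so $\sigma_D$ is of order $n^{1/4}$. The clusters have width of order $|\eta|\sigma_D\asymp|d|n^{-3/4}$, and they start to overlap when $|d|\asymp n^{3/4}$. By \eqref{e:first}, this is also the scale at which the added variance starts to matter.

Let $N$ and $N'$ be standard normal variables, independent of each other and of $\bs q$. Define
\begin{align*}
G_1&=1+\E\min\big(1,\,z|\mu_0|\,|N+z|\big),\\
G(\gamma)&=1+4\,\E\big\|\gamma Q_0^{1/4}|N+z|^{1/2}N'\big\|-4z\gamma^2\,\E\sqrt{Q_0}.
\end{align*}

\begin{thm}\label{t:null}
Under a null prior, the following hold.
\begin{enumerate}
\item If $d\ne0$ and $d=o(n^{3/4})$, then $\limsup g_n(d)\le G_1$. If moreover $d=o(\sqrt n)$, then $g_n(d)\to G_1$.
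\item If $|d|n^{-3/4}\to\gamma\in(0,\infty)$, then $g_n(d)\to G(\gamma)$.
\item The function $G$ has a unique maximizer $\gamma_*>0$, and $\max_dg_n(d)\to\max(G_1,G(\gamma_*))$. If $G(\gamma_*)>G_1$, every sequence of optimal allocations satisfies $|d|\sim\gamma_*n^{3/4}$. Otherwise, $d=1$ is asymptotically optimal.
\end{enumerate}
\end{thm}

\begin{remark}
As the prior concentrates at event rate $1/2$, the constant $G_1$ tends to $1$, while $G(\gamma_*)$ stays bounded away from $1$. The $n^{3/4}$ regime therefore occurs for every $\alpha$. At $\alpha=0.05$, numerical evaluation of \eqref{e:series} below gives $\gamma_*\approx0.18$ and $G(\gamma_*)\approx1.47$ in this limit. For a prior concentrated near a single event rate, the same calculation places the transition at about $0.44$ and $0.56$.
\end{remark}

\section{Open Problems}\label{s:open}

First, our proofs do not give an explicit sample size beyond which moving one subject helps. A finite-sample form of Theorem~\ref{t:one} would be useful, since the relative gain is largest in small trials.

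Second, the algorithm of \cite{ACL} also handles studentized statistics and ratio estimands. Their rejection regions have curved boundaries, and we do not know which allocations are best for them.

Finally, one can ask the same question for stratified experiments. If every stratum is balanced, the estimator again lies on a single lattice. It would be interesting to know how many strata should be unbalanced, and in which directions.

\appendix

\section{Proofs for Section~\ref{s:basic}}\label{a:basic}

\subsection{Proof of Lemma~\ref{l:variance}}

A treated subject with outcome $1$ may have effect $0$ or $1$, and one with outcome $0$ may have effect $0$ or $-1$. For control subjects the signs are reversed. This gives the range of $(A,B)$ and the bound on $c$. Equality holds when the nonzero effects within each group share a sign.

Put
\begin{equation}\label{e:X}
a_j=(1-\theta)w_j(1)+\theta w_j(0),\qquad X=\sum_j\widetilde Z_ja_j.
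\end{equation}
Then $n(\widetilde T-\tau)=(X-\E X)/(\theta(1-\theta))$. If $s$ is the mean of the $a_j$, their empirical variance is $s(1-s)-\theta(1-\theta)c$. Hence $V=s(1-s)/(\theta(1-\theta))-c$.

With $\bar p=(n_{11}+n_{01})/n$, the event rates of $\bs w$ are $\bar p+B$ and $\bar p-A$. Therefore
\[
s=\bar p+(1-\theta)B-\theta A=\hat p_1-A+(1-\theta)(\tau-T).
\]
It follows that $2s-1=\nu$, which proves \eqref{e:V}. \qed

\subsection{Proof of Proposition~\ref{p:first}}

On the line $A+B=T$, write $A=\hat p_1-s$ and $B=s-\hat p_0$. Then $(A,B)\in\mathcal B$ exactly when $s\in J$. So $\widehat V$ is the maximum of \eqref{e:V} on this segment, with $c=|A|+|B|$.

We first prove \eqref{e:compare}. Let $F(s)=|s-\hat p_1|+|s-\hat p_0|$. The same substitution shows that $Q(\hat\mu,T)$ is the unconstrained maximum of $4s(1-s)-F(s)$, which gives the upper bound. The maximizer is
\begin{equation}\label{e:sstar}
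s^*=\begin{cases}
\max(\hat p_0,\hat p_1,1/4),&\hat p_0,\hat p_1<1/2,\\
\min(\hat p_0,\hat p_1,3/4),&\hat p_0,\hat p_1>1/2,\\
1/2,&\text{otherwise}.
\end{cases}
\end{equation}
If $s^*\in J$, then $\widehat V-Q(\hat\mu,T)\ge4s^*(1-s^*)\eta^2\ge3\eta^2/4$.

Otherwise, after relabeling, we may assume $s^*>s':=\max J$. The point $(1-\theta)\hat p_1+\theta\hat p_0$ belongs to $J$ and lies between $\hat p_0$ and $\hat p_1$. Hence $F(s')\le F(s^*)$ by convexity, and $s^*\le1/2$ by \eqref{e:sstar}. With $\theta'=\min(\theta,1-\theta)$, we have $s'\ge\theta'+\delta^2$, so
\[
s'(1-s')-\theta(1-\theta)=(s'-\theta')(1-s'-\theta')\ge\delta^2|\eta|/2.
\]
Thus $\widehat V\ge1+2\delta^2|\eta|-F(s^*)\ge Q(\hat\mu,T)+2\delta^2\eta^2$. In particular, $\widehat V\ge Q(\hat\mu,T)\ge2\delta$.

We turn to the endpoints. For minimal tables, $V$ is a Lipschitz function of $(A,B)$. A point of $\mathcal B$ with $A+B=\tau$ can be moved within $\mathcal B$ to any other attainable sum $\tau'$ by a displacement of at most $|\tau-\tau'|$. So the largest $V$ among possible tables with effect $\tau\in\mathcal C$ is
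\begin{equation}\label{e:Vmax}
\widehat V+O(|\tau-T|+1/n).
\end{equation}
Also, $T$ is at distance at least $\delta$ from both ends of $\mathcal C$.

Consider an accepted table with $t\ge z\sqrt{\delta n}$. Chebyshev's inequality gives $t\le\sigma/\sqrt\alpha$, so $t=O(\sqrt n)$ and $V\ge\kappa$. Then \eqref{e:BE} gives $p(\bs w)=2\Phi(-t/\sigma)+O(n^{-1/2})$, and therefore
\begin{equation}\label{e:crude}
t\le z\sqrt{nV}+O(1).
\end{equation}
By \eqref{e:Vmax}, this is at most $z(n\widehat V)^{1/2}+O(1)$. Conversely, choose $\tau\in\mathcal C$ with $t$ within $1$ of $z(n\widehat V)^{1/2}-C$. For $C$ large, the same normal approximation shows that the table attaining \eqref{e:Vmax} is accepted. This proves the formula for the endpoints.

Finally, under the hypotheses of \eqref{e:first}, the data are $\delta/2$-interior outside an event of probability $Ce^{-\kappa n}$. Since $Q$ is Lipschitz and $(\hat\mu,T)$ is unbiased with variance $O(1/n)$,
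\[
\E\sqrt{nQ(\hat\mu,T)}=\sqrt{nQ(\mu(\bs y),\tau(\bs y))}+O(1)
\]
at every allocation. Now \eqref{e:first} follows from \eqref{e:compare}. \qed

\subsection{Proof of Lemma~\ref{l:expansion}}

Keep the notation \eqref{e:X}, and let $I=\sum_j\widetilde Z_jw_j(0)$. Then $X=I+(1-\theta)D$, where $I$ and $D$ are integers. The individual effects have empirical variance $c-\tau^2\ge c(1-c)\ge2\delta c$, and their covariance with the $a_j$ is $-(\eta c+\nu\tau)/2$. Among the subjects with no effect, $a_j$ takes each of the values $0$ and $1$ at least $\delta n$ times. Together with $c\ge|\tau|$, these facts give the claims about $\sigma_D$ and $\rho$. They also show that $\sigma_X^2\asymp n$ and $\sigma_D\to\infty$.

Set $b_1=\E X-\theta(1-\theta)t$ and $b_2=\E X+\theta(1-\theta)t$, so that
\[
p(\bs w)=\P(X\le b_1)+\P(X\ge b_2).
\]
Because the table is possible, $b_1$ is the value of $X$ at the observed assignment. Hence
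\begin{equation}\label{e:b}
b_1\equiv(1-\theta)nA\pmod1,\qquad b_2=b_1+t'/2.
\end{equation}
Let $R$ be uniform on $(-1/2,1/2)$ and independent of $X$. We approximate the tails of $X+R$, and then compute the effect of removing $R$.

\paragraph{Step 1: A Fourier bound.}
Consider in turn the pairs of types
\[
\{(0,0),(1,1)\},\qquad\{(0,0),(1,0)\},\qquad\{(1,1),(0,1)\},
\]
and condition on the assignments of all subjects outside the pair. By Hoeffding's inequality, except with probability $Ce^{-\kappa n}$, the treated fraction within the pair lies in $[1/4,3/4]$. The number of treated subjects of the second type is then hypergeometric, with variance at least $\kappa n$, $\kappa v_{10}$, or $\kappa v_{01}$, respectively. Increasing it by one changes $(I,D)$ by $(1,0)$, $(0,1)$, or $(0,-1)$. Applying \eqref{e:VM} and taking the best of the three bounds, we get
\begin{equation}\label{e:cf}
\big|\E e^{\ii(xI+yD)}\big|\le e^{-\kappa n(x^2+cy^2)}+Ce^{-\kappa n},\qquad |x|,|y|\le\pi.
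\end{equation}
Let $f(i,j)=\P(I=i,D=j)$. The first conditioning determines $D$, so conditional Fourier inversion also gives
\begin{equation}\label{e:max}
\max_if(i,j)\le Cn^{-1/2}\,\P(D=j)+Ce^{-\kappa n}.
\end{equation}

\paragraph{Step 2: The smoothed tails.}
We bound the cumulants of $X$ through a zero-free region, a standard device (see, for example, \cite{LPRS}). For complex $u$ with $|u|<1$, the roots of $\prod_j(x+e^{ua_j})$ lie in the open left half-plane. By the Gauss--Lucas theorem, so do the roots of its $(n-m)$-th derivative. The value of this derivative at zero is a positive multiple of $\E e^{uX}$, which is therefore nonzero. So $\log\E e^{uX}$ is analytic in the unit disk, with real part at most $n$. By the Borel--Carath\'eodory inequality, its Taylor coefficients are at most $2n$ in modulus.

Let $\chi$ be the characteristic function of $X+R-\E X$. The cubic term of $\log\chi(x)$ is imaginary. Hence, for a small constant $x_0$ and $|x|\le x_0$,
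\[
\operatorname{Re}\chi(x)=e^{-\sigma_X^2x^2/2}+O\big((x^2+nx^4+n^2x^6)e^{-\kappa nx^2}\big).
\]
For $|x|>x_0$, \eqref{e:cf} and periodicity give
\[
|\chi(x)|\le\frac{2|\sin(x/2)|}{|x|}\Big(e^{-\kappa n\|x/2\pi\|^2}+Ce^{-\kappa n}\Big).
\]
After division by $|x|$, both the error term and the last bound have integral $O(1/n)$. The inversion formula
\[
\P(|X+R-\E X|<b)=\frac1\pi\int\frac{\sin(bx)}{x}\operatorname{Re}\chi(x)\,dx
\]
therefore yields
\begin{equation}\label{e:smooth}
\P(X+R\le b_1)+\P(X+R\ge b_2)=2\Phi(-t/\sigma)+O(1/n).
\end{equation}

\paragraph{Step 3: Removing the smoothing.}
Let $i_j=\lfloor b_1-(1-\theta)j+1/2\rfloor$. On $\{D=j\}$, the events $\{X\le b_1\}$ and $\{X+R\le b_1\}$ can differ only when $I=i_j$. This gives the identity
\begin{equation}\label{e:remove}
\P(X\le b_1)-\P(X+R\le b_1)=\sum_j\psi\big(b_1-(1-\theta)j\big)f(i_j,j).
\end{equation}

Pass to a subsequence on which $\rho$ converges. Applying \eqref{e:BE} to linear combinations shows that the standardized pair $(X,D)$ is asymptotically normal. In the inversion integral for $f$ over $[-\pi,\pi]^2$, use the variables $\sigma_Xx$ and $\sigma_D(y-(1-\theta)x)$. The first term in \eqref{e:cf} is dominated by a fixed Gaussian in these variables, and the second has integral $o(1)$. By dominated convergence, uniformly in $i$ and $j$,
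\[
\sigma_X\sigma_Df(i,j)=\phi_\rho\Big(\frac{i+(1-\theta)j-\E X}{\sigma_X},\frac{j-\E D}{\sigma_D}\Big)+o(1),
\]
where $\phi_\rho$ is the standard bivariate normal density with correlation $\rho$.

By \eqref{e:max} and Chebyshev's inequality, the terms of \eqref{e:remove} with $|j-\E D|>K\sigma_D$ contribute $O(K^{-2}n^{-1/2})$ for each fixed $K$. Letting $K$ grow, we find that \eqref{e:remove} equals
\begin{equation}\label{e:sum}
\frac{\phi(t/\sigma)}{\sigma_X}\sum_jh(j)\,\psi\big(b_1-(1-\theta)j\big)+o(n^{-1/2}).
\end{equation}
Here $h$ is the normal density with mean $\E D-\rho\sigma_Dt/\sigma$ and variance $\sigma_D^2(1-\rho^2)$.

\paragraph{Step 4: Summing over parities.}
Put $\xi(y)=\eta(nA-y)$. By \eqref{e:b}, the argument of $\psi$ in \eqref{e:sum} is congruent to $k/2-\xi(j)/2$, where $k\in\{0,1\}$ is the parity of $nA-j$. The function $y\mapsto\psi(k/2-\xi(y)/2)$ has slope of size $|\eta|/2$ and unit jumps spaced $2/|\eta|$ apart. (It is constant if $\eta=0$.) Its product with $h$ thus has total variation $O(\sigma_D^{-1}+|\eta|)=o(1)$. So the sum over each parity class is half the corresponding integral, up to $o(1)$.

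Since $\psi(x)+\psi(x+1/2)=\psi(2x)$, the sum in \eqref{e:sum} equals
\[
\frac12\int h(y)\psi(-\xi(y))\,dy+o(1)=\frac12\E\psi(-\xi_1)+o(1).
\]
Here we used $\eta(nA-\E D)=2d(A-\theta\tau)=\beta$.

For the upper tail, apply the same argument to $-X$. The factor becomes $\psi((1-\theta)j-b_2)$, and the mean of $h$ becomes $\E D+\rho\sigma_Dt/\sigma$. By \eqref{e:b}, the resulting sum is $\frac12\E\psi(\xi_2-t')+o(1)$. Combining these with \eqref{e:smooth} and $\sigma_X\sim\sigma/4$, we obtain
\[
p(\bs w)=2\Phi(-t/\sigma)+\frac{2\phi(t/\sigma)}{\sigma}\Delta+o(n^{-1/2}).
\]
Since $|\Delta|\le1$, Taylor's theorem completes the proof. \qed

\section{Proofs for Section~\ref{s:balanced}}\label{a:balanced}

\subsection{Preliminary Results}

For $\delta$-interior data, define
\[
\tau_\pm=T\pm z\sqrt{Q(\hat\mu,T)/n},\qquad r_\pm=z\sqrt{nQ(\hat\mu,\tau_\pm)}.
\]
When $d=O(n^{3/4})$, Proposition~\ref{p:first} shows that $U=\tau_++O(1/n)$, and that
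\begin{equation}\label{e:bounded}
n(U-T)-r_+\quad\text{and}\quad n(T-L)-r_-\quad\text{are uniformly bounded}.
\end{equation}
For the populations we consider, and $\delta$ small enough, the data fail to be $\delta$-interior with exponentially small probability. We set $r_\pm=0$ on that event, which has no effect on the limits below.

Now fix a sequence of $\delta$-interior data with $d=O(n^{3/4})$ and $n|\tau_+|\to\infty$. A sequence of possible tables is \emph{competitive} if
\[
\tau=\tau_++O(1/n),\qquad V\ge Q(\hat\mu,T)-O(n^{-1/2}).
\]
Its \emph{score} is $S=z\sqrt{nV}-r_++\Delta$. Minimal tables with $\tau=\tau_++O(1/n)$ and $\zeta=\zeta^*(\hat\mu,\tau)+O(1/n)$ are called \emph{leading}.

\begin{lem}\label{l:endpoint}
The following statements hold.
\begin{enumerate}
\item Competitive tables satisfy $\zeta-\zeta^*(\hat\mu,T)\to0$, $c-\max(|\tau|,|\zeta|)\to0$, and the hypotheses of Lemma~\ref{l:expansion}. If $d=o(n^{3/4})$, they also satisfy $S\le\Delta+o(1)$.
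\item Let $\tau\in\mathcal C$ with $\tau=\tau_++O(1/n)$. Every $\zeta\in\tau+2n^{-1}\Z$ with $\zeta-\zeta^*(\hat\mu,T)\to0$ is eventually realized by a minimal table. Leading tables are competitive and have $S\ge\Delta-o(1)$.
\item The accepted tables attaining $U$ are competitive and satisfy $t\le r_++S+o(1)$.
\item Let $S_+\in\mathbb R$. Suppose that for every sequence $\tau$ as in (2), there are competitive tables with these effects and $S\ge S_+-o(1)$. Then for each $\eps>0$, eventually
\[
nU\ge\lfloor nT+r_++S_+-\eps\rfloor.
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{e:sstar}, the point $(A,B)=(\hat p_1-s^*,s^*-\hat p_0)$ lies in $\mathcal B$, at distance at least $\delta/2-o(1)$ from the boundary. This point corresponds to $\tau=T$ and $\zeta=\zeta^*(\hat\mu,T)$, which proves the existence claim in (2).

For $\tau=\tau_++O(1/n)$, equation \eqref{e:V} gives
\[
V=1-(\hat\mu+\zeta)^2-c+\frac{\eta^2(1-\nu^2)}{1-\eta^2}+o(n^{-1/2}).
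\]
The fraction is nonnegative and $O(\eta^2)$. Comparing with \eqref{e:Q} proves the rest of (2) and the bound on $S$ in (1). By the strong concavity of the objective in \eqref{e:Q},
\[
V\le Q(\hat\mu,T)-\big(\zeta-\zeta^*(\hat\mu,T)\big)^2-\big(c-\max(|\tau|,|\zeta|)\big)+O(n^{-1/2}).
\]
This gives the two limits in (1). They imply that the treated group contains $n\max(A,0)+o(n)$ subjects of type $(1,0)$ and $n\max(-A,0)+o(n)$ of type $(0,1)$. Since $(A,B)$ stays away from the boundary of $\mathcal B$, the remaining treated subjects give $v_{11},v_{00}\ge\delta n/3$. Also $nc\ge n|\tau|\to\infty$, and (1) follows.

We have $\sigma=\sqrt{nV}+o(1)$. So for each $\eps>0$, Lemma~\ref{l:expansion} shows that a competitive table is eventually accepted if $t\le r_++S-\eps$, and rejected if $t\ge r_++S+\eps$. The tables attaining $U$ are competitive by \eqref{e:crude}, which proves (3). For (4), take $n\tau=\lfloor nT+r_++S_+-\eps\rfloor$.
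\end{proof}

\begin{lem}\label{l:round}
Consider nondegenerate populations and $d\in\{-1,0,1\}$. Then $\E\lfloor r_\pm\rfloor$ is the same for the three allocations, up to $o(1)$. Moreover, the event
\begin{equation}\label{e:good}
|\hat\mu-\mu(\bs y)|+|T-\tau(\bs y)|\le n^{-1/4},\qquad|\tau_\pm|\ge n^{-3/4},\qquad\|r_\pm\|\ge\eps
\end{equation}
has a probability whose limit inferior tends to one as $\eps\to0$.
\end{lem}

\begin{proof}
Let $\bs x_n=(\mu(\bs y),\tau(\bs y))$, $\bs W_n=\sqrt n((\hat\mu,T)-\bs x_n)$, and $Q_0=Q(\mu_0,\tau_0)$. The vectors $\bs W_n$ are bounded in $L^2$. By \eqref{e:BE}, they have a normal limit that does not depend on $d$. This limit has a density, because no three types are collinear. The first two conditions in \eqref{e:good} therefore hold with probability tending to one.

The functions $F_n(\bs u)=\sqrt n\,(Q(\bs x_n+\bs u/\sqrt n)-Q(\bs x_n))$ are concave and uniformly Lipschitz. Pass to a subsequence on which they converge locally uniformly to some $F$, and on which the fractional part of $z\sqrt{nQ(\bs x_n)}$ converges. Gradients of convergent concave functions converge almost everywhere, so $|\partial_1F|+|\partial_2F|=1$ almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so the level sets of $F$ have measure zero. Now
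\[
r_\pm=z\sqrt{nQ(\bs x_n)}+\frac{z}{2\sqrt{Q_0}}F\big(\bs W_n\pm(0,z\sqrt{Q_0})\big)+o_{\P}(1).
\]
Thus $r_\pm-\lfloor z\sqrt{nQ(\bs x_n)}\rfloor$ has an atomless limit law that does not depend on $d$. It is also bounded in $L^2$. The remaining claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{t:closed}}

By Lemma~\ref{l:round}, it suffices to consider a sequence of data satisfying \eqref{e:good} for a fixed $\eps$. Since $d=0$, we have $\Delta=1$ and $nT\in\Z$. Lemma~\ref{l:endpoint}, applied with the leading tables, shows that eventually
\begin{equation}\label{e:bal}
n(U-T)=\lfloor r_+\rfloor+1,\qquad n(T-L)=\lfloor r_-\rfloor+1.
\end{equation}
The extreme elements of \eqref{e:closed} are $\tau_\pm+O(1/n)$, since $Q$ is bounded and Lipschitz. At such points the right side of the inequality in \eqref{e:closed} is $r_\pm+o(1)$. So these elements are the endpoints given by \eqref{e:bal}. \qed

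\subsection{Proof of Theorem~\ref{t:one}}

Let $d=\pm1$, and again take data satisfying \eqref{e:good}. We show that eventually
\begin{equation}\label{e:goal}
n(U-L)\le\lfloor r_+\rfloor+\lfloor r_-\rfloor+1,
\end{equation}
and that $n(U-L)=\lfloor r_+\rfloor+\lfloor r_-\rfloor$ under the additional hypotheses. The theorem then follows from \eqref{e:bounded}, \eqref{e:bal}, and Lemma~\ref{l:round}.

Put $\zeta_0=\zeta^*(\mu_0,\tau_0)$. Since $|\mu_0|+|\tau_0|<1$, we have $|\zeta_0|\le1/2$. For a competitive table, let $\xi'=\xi_2+\eta^2t$, so that $\xi_2-t'=\xi'-t$. We claim that
\begin{equation}\label{e:swap}
\E\psi(-\xi_1)=\E\psi(-\xi')+o(1).
\end{equation}
If $\zeta_0\ne0$, both $\xi_1$ and $\xi'$ converge in probability to the noninteger $-d\zeta_0$, and \eqref{e:swap} is clear. If $\zeta_0=0$, then $\mu_0\tau_0=0$. Hence $\nu\tau\to0$, and so $\rho\to0$. The means of $\xi_1$ and $\xi'$ then differ by at most $|\omega|+\eta^2t=o(|\eta|\sigma_D)$. Their total variation distance tends to zero, and \eqref{e:swap} again holds.

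The variable $\xi'$ has no atoms, so \eqref{e:swap} and \eqref{e:count} give $\Delta\le\{t\}+o(1)$. By parts (1) and (3) of Lemma~\ref{l:endpoint}, we get $\lfloor n(U-T)\rfloor\le r_++o(1)$. Since $\|r_+\|\ge\eps$, this means that $n(U-T)<\lfloor r_+\rfloor+1$. Likewise $n(T-L)<\lfloor r_-\rfloor+1$. The sum of the left sides is an integer, which proves \eqref{e:goal}.

Now suppose that $\mu_0\tau_0\ne0$ and $2|\mu_0|-|\tau_0|\ne1$. Checking the three cases of \eqref{e:Q} shows that neither $\zeta_0$ nor $\zeta_0+2\mu_0$ is an integer. By \eqref{e:mod}, $t'\equiv2d\mu_0+o(1)$. So for every competitive sequence,
\begin{equation}\label{e:fixed}
\Delta\to\Delta_0:=\psi(d\zeta_0)+\psi(-d\zeta_0-2d\mu_0).
\end{equation}
Since $\Delta_0\equiv2d\mu_0\pmod1$, there are integers $k_n$ with $nT+\Delta_0=k_n+o(1)$. Lemma~\ref{l:endpoint} gives $nU=k_n+\lfloor r_+\rfloor$. Relabeling the outcomes negates both $T$ and $\Delta_0$, so $-nL=-k_n+\lfloor r_-\rfloor$. Adding these equalities completes the proof. \qed

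\section{Proofs for Section~\ref{s:general}}\label{a:general}

\subsection{Preliminary Results}\label{a:average}

By \eqref{e:first}, $g_n(d)\to-\infty$ when $|d|n^{-3/4}\to\infty$. Exchanging the two groups reverses the sign of $d$, preserves the class of diffuse priors, and fixes each null prior. Passing to subsequences, we may therefore assume that $d\ge0$ has fixed parity, that it is constant or tends to infinity, and that
\[
dn^{-3/4}\to\gamma\in[0,\infty),\qquad dn^{-1/2}\to\lambda\in[0,\infty].
\]

Let $\bs W_n=\sqrt n(\hat\mu-\mu_0,T-\tau_0)$. Given $\bs q$, this converges in law to a normal vector $\bs W$ whose law does not depend on $d$. Under a null prior the total number of events is fixed, so
\begin{equation}\label{e:nullmu}
\hat\mu=\mu_0-\eta T+O(1/n),\qquad \bs W=(0,\sqrt{Q_0}\,N).
\end{equation}
Since $Q$ is Lipschitz and has directional derivatives, $r_\pm-z\sqrt{nQ_0}$ converges in law to a function of $(\bs q,\bs W)$. It is also bounded in $L^2$. Hence $\E r_\pm$ does not depend on $d$, up to $o(1)$. It remains to average the bounded quantities in \eqref{e:bounded}.

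\begin{lem}\label{l:equi}
The vector $(\bs q,\bs W_n,d\mu_0,d\tau_0,z\sqrt{nQ_0})$, with its last three coordinates taken modulo $1$, converges in law. In the limit, the last coordinate is uniform and independent of the others. If $d\to\infty$, the same is true of $d\mu_0$, and of $d\tau_0$ when the prior is diffuse.
\end{lem}

\begin{proof}
We use Weyl's criterion, after conditioning on $\bs q$ and applying the limit theorem for $\bs W_n$. It suffices to show that, for integrable $F$ and integers $k_0,k_1,k_2$,
\[
\int F(\mu,\tau)\exp\Big(2\pi\ii\big[k_0z\sqrt{nQ(\mu,\tau)}+d(k_1\mu+k_2\tau)\big]\Big)\,d\mu\,d\tau\to0
\]
if $k_0\ne0$, or if $d\to\infty$ and $(k_1,k_2)\ne0$. Under a null prior, we set $\tau=0$ and omit $k_2$.

If $k_0=0$, this is the Riemann--Lebesgue lemma. Suppose $k_0\ne0$. Within each quadrant, $Q$ is affine with nonzero slope along lines parallel to the diagonal of that quadrant. So the second derivative of $\sqrt Q$ along these lines is bounded away from zero. The same holds for $\sqrt{1-\mu^2}$ in the null case. By van der Corput's second derivative bound, the exponential has integral $O(n^{-1/4})$ along any such segment, whatever the linear term. We conclude by approximating $F$ in $L^1$ with step functions.
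\end{proof}

\paragraph{Averaging the endpoints.}
Suppose first that the prior is null or that $\lambda<\infty$. By Skorokhod's theorem, we may treat the convergence in Lemma~\ref{l:equi} as almost sure. Then $n|\tau_\pm|\to\infty$ almost surely, so Lemma~\ref{l:endpoint} applies.

The terms $2d(\hat\mu-\mu_0)$ and $\eta^2t$ converge to functions of $(\bs q,\bs W)$; for null priors we use \eqref{e:nullmu}. So by \eqref{e:mod}, if $d\ne0$, then for all competitive tables
\begin{equation}\label{e:u}
\{t'\}\to u\in(0,1).
\end{equation}
Here $u=\{2d\mu_0\}$ if $d$ is constant, and $u$ is uniform given $(\bs q,\bs W)$ if $d\to\infty$.

Let $S_+$ be a bounded function of the limits of $(\bs q,\bs W_n,d\mu_0,d\tau_0)$. We call $S_+$ an \emph{upper score} if, almost surely, $S\le S_++o(1)$ for all competitive sequences. We call it a \emph{lower score} if it almost surely satisfies the hypothesis of Lemma~\ref{l:endpoint}(4).

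By Lemma~\ref{l:equi}, $nT+r_++S_+$ converges modulo $1$ to a uniform variable. Rounding it down therefore subtracts $1/2$ on average. By Lemma~\ref{l:endpoint} and \eqref{e:bounded}, the expectation of $n(U-T)-r_+$ is asymptotically at most $\E S_+-1/2$ for an upper score, and at least this for a lower score. Define scores $S_-$ for the other endpoint by relabeling. When $d=0$, the constant $1$ is both an upper and a lower score. We conclude that
\begin{equation}\label{e:gain}
\begin{aligned}
\liminf g_n(d)&\ge2-\E[S_++S_-]&&\text{for upper scores},\\
\limsup g_n(d)&\le2-\E[S_++S_-]&&\text{for lower scores}.
\end{aligned}
\end{equation}

\paragraph{The remaining case.}
Suppose the prior is diffuse and $\lambda=\infty$. Fix $\bs q$ such that $\tau_0\ne0$ and $Q$ is differentiable at $(\mu_0,\tau_0)$. Competitive tables have $\eta\sigma_D\asymp d/\sqrt n\to\infty$. Since $\psi$ is periodic with mean zero, $\Delta\to0$.

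By \eqref{e:mod}, $nT+r_+$ is congruent, up to $o_\P(1)$, to a constant plus a linear function of $\bs W_n$ with standard deviation of order $d/\sqrt n$. By \eqref{e:BE}, this linear function is within Kolmogorov distance $O(n^{-1/2})$ of a normal law. Summing the error over the $O(Kd/\sqrt n)$ periods within $K$ standard deviations gives $O(Kd/n)=o(1)$. Letting $K$ grow shows that $nT+r_+$ is asymptotically uniform modulo $1$.

Lemma~\ref{l:endpoint} and bounded convergence now give \eqref{e:gain} as before. Zero is a lower score, and it is also an upper score if $\gamma=0$. In this case, therefore,
\begin{equation}\label{e:large}
\limsup g_n(d)\le2,\qquad\text{and }g_n(d)\to2\text{ if }\gamma=0.
\end{equation}

\subsection{Proofs of Theorem~\ref{t:worst} and Corollary~\ref{c:coins}}

Let $d\ne0$ and $\gamma=0$. By \eqref{e:large}, we may assume that the prior is null or $\lambda<\infty$. Since $\xi_2$ has the law of $\xi_1-\omega$, identity \eqref{e:count} gives $\Delta\le\{t'+\omega\}$.

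For competitive tables, $\omega$ converges to a function of $\bs q$, which is zero if $d$ is constant. Under a diffuse prior, this follows from Lemma~\ref{l:endpoint}(1), which determines the limits of $\nu$ and $c$, and hence of $\rho$ and $\eta\sigma_D$. Under a null prior, $\omega\to0$ by \eqref{e:nullphase} below.

So $S_+=\lim\{t'+\omega\}$ is an upper score. If $d\to\infty$, it has mean $1/2$, as does $S_-$. If $d$ is constant, then $S_++S_-=\{2d\mu_0\}+\{-2d\mu_0\}=1$. Theorem~\ref{t:worst} follows from \eqref{e:gain}.

Since the sequence $d$ was arbitrary, the bound $g_n(d)\ge1-o(1)$ is uniform over $1\le|d|\le n^{2/3}$. Under coin flips, $\P(d=0)=o(1)$ and $\P(|d|>n^{2/3})=o(1/n)$. Averaging over $d$ proves Corollary~\ref{c:coins}. \qed

\subsection{Proof of Theorem~\ref{t:diffuse}}

Theorem~\ref{t:one}, \eqref{e:first}, and bounded convergence give $g_n(1)\to2$. We must show that $\limsup g_n(d)\le2$ for every sequence $d\ne0$. By \eqref{e:large}, we may assume $\lambda<\infty$. By Lemma~\ref{l:endpoint}(2), the limit of $\Delta$ along leading tables is a lower score.

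Write $\zeta_0=\zeta^*(\mu_0,\tau_0)$. Near almost every point, both $\zeta^*(\mu,\tau)$ and $\zeta^*(\mu,\tau)+2\mu$ are affine, with nonzero integer gradients and constant terms in $\frac12\Z$. If $d$ is constant, then \eqref{e:fixed} holds almost surely, and the two lower scores are $\Delta_0$ and $-\Delta_0$.

Suppose $d\to\infty$. For leading tables, the means of $\xi_1$ and $\xi_2-t'$ are congruent to $-d\zeta_0$ and $-d(\zeta_0+2\mu_0)$, up to terms that converge to functions of $(\bs q,\bs W)$. Their variance converges to a function of $\bs q$. By Lemma~\ref{l:equi}, each mean converges modulo $1$ to a variable that is uniform given $(\bs q,\bs W)$. Hence $\Delta$ converges almost surely, and its limit has mean zero because $\psi$ does.

In both cases $\E[S_++S_-]=0$, and \eqref{e:gain} completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:null}}

Almost surely $\mu_0\ne0$, and $\sqrt n|\tau_+|\to b:=\sqrt{Q_0}\,|N+z|>0$. By \eqref{e:V}, \eqref{e:nullmu}, and $|\zeta|\le c$, a table with $\tau=\tau_++O(1/n)$ satisfies
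\[
V\le Q_0-(1-2|\mu_0|)c+O(n^{-1/2}).
\]
Since $|\mu_0|<1/2$, competitive tables have $\zeta=x/\sqrt n$ and $c=y/\sqrt n$ with $x$ and $y$ bounded. Here $y\ge|x|$ and $y\ge b-o(1)$. Expanding \eqref{e:V} and \eqref{e:Q} gives
\begin{equation}\label{e:nullscore}
S=\Delta+2z\gamma^2\sqrt{Q_0}-\frac{z}{2\sqrt{Q_0}}\Big[y-b+2\mu_0x+2|\mu_0|b\Big]+o(1).
\end{equation}
The bracket is at least $(1-2|\mu_0|)(y-b)\ge-o(1)$. It tends to zero for minimal tables with $x\to-\sgn(\mu_0)b$. By Lemma~\ref{l:expansion}, $\rho\to0$. The common standard deviation $\varsigma$ of $\xi_1$ and $\xi_2$ therefore satisfies
\begin{equation}\label{e:nullphase}
\varsigma\sim dn^{-3/4}\sqrt y,\qquad\omega=o(\varsigma).
\end{equation}

When $\lambda=\infty$, we can prescribe $\beta$ modulo $1$ at no cost in \eqref{e:nullscore}. Indeed, a step of $2/n$ in $\zeta$ changes $\beta$ by $2d/n=o(\varsigma)$, and a full period requires a change of only $1/d=o(n^{-1/2})$ in $\zeta$. The necessary tables exist by Lemma~\ref{l:endpoint}(2).

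\paragraph{Case I: $\gamma>0$.}
Define
\[
M(\varsigma,u)=\max_\beta\E\big[\psi(-\beta-\varsigma N')+\psi(\beta+\varsigma N'-u)\big].
\]
The expectation is continuous in $(\beta,\varsigma,u)$ for $\varsigma>0$. Also, $M$ is nonincreasing in $\varsigma$, since a normal law is a mixture of translates of any narrower one. Hence
\[
S_+=M(\gamma\sqrt b,u)+2z\gamma^2\sqrt{Q_0}
\]
is an upper score. It is also a lower score, as we see by taking minimal tables with $x\to-\sgn(\mu_0)b$ and prescribing a maximizing $\beta$.

By \eqref{e:count}, $u-M(\varsigma,u)$ is the least probability that $\varsigma N'$, taken modulo $1$, falls in an arc of length $u$. The wrapped normal density is even and decreasing on $[0,1/2]$, as the Jacobi triple product shows. So the minimizing arc is centered at $1/2$, and
\[
\int_0^1M(\varsigma,u)\,du=\frac12-\int_0^1\P\Big(\|\varsigma N'\|>\frac{1-u}2\Big)\,du=\frac12-2\,\E\|\varsigma N'\|.
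\]
The variable $u$ is uniform given $(\bs q,\bs W)$, and $\E S_-=\E S_+$ by the symmetry of $N$. Now \eqref{e:gain} gives $g_n(d)\to G(\gamma)$, which proves (2).

\paragraph{Case II: $\gamma=0$ and $d\ne0$.}
Now $\varsigma\to0$. Suppose that $\beta\equiv-\eps_n\pmod1$, where $\eps_n\to0$ and $\eps_n/\varsigma\to\infty$. Then \eqref{e:count} and \eqref{e:u} give $\Delta\to u$. If $\lambda=\infty$, we can arrange this at no cost. So $u$ is a lower score, and $\limsup g_n(d)\le1\le G_1$.

Suppose $\lambda<\infty$, and put $\ell=z|\mu_0|\,|N+z|$. We use two families of minimal tables.
\begin{itemize}
\item Take $\zeta=n^{-5/8}+O(1/n)$. Then $\beta\sim-dn^{-5/8}$, so $\Delta\to u$. Since $x\to0$ and $y\to b$, we get $S\to u-\ell$.
\item Take $\zeta=-\sgn(\mu_0)|\tau|$. Then $\beta\sim\sgn(\mu_0)bd/\sqrt n$ and $|\beta|/\varsigma\to\infty$. By \eqref{e:count}, $S\to u-H$ almost surely, where
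\[
H=\begin{cases}
\one\big(\{\sgn(\mu_0)\lambda b\}<u\big),&\lambda>0,\\
\one(\mu_0>0),&\lambda=0.
\end{cases}
\]
\end{itemize}
Choosing the better family gives the lower score
\begin{equation}\label{e:two}
S_+=u-\min(1,\ell)H.
\end{equation}
The terms $u$ for the two endpoints have expectations summing to $1$. Given $(\mu_0,N)$, the expectation of $H$ is $1-\{\sgn(\mu_0)\lambda b\}$ if $\lambda>0$, and $\one(\mu_0>0)$ if $\lambda=0$. In either case, replacing $\mu_0$ by $-\mu_0$ replaces this expectation by one minus itself. Relabeling negates $\mu_0$ and $N$, and $N$ is symmetric. Therefore
\[
\E[S_++S_-]=1-\E\min(1,\ell),
\]
and \eqref{e:gain} gives $\limsup g_n(d)\le G_1$.

If $\lambda=0$, we claim that \eqref{e:two} is also an upper score. For any competitive sequence, $\xi_1$ and $\xi_2$ tend to zero in probability, so
\[
\Delta=u-\P(\xi_1>0)+o(1).
\]
With \eqref{e:nullscore}, this proves the claim when $\mu_0<0$. When $\mu_0>0$, pass to a subsequence on which $x$ converges. If the limit is negative, then $\beta/\varsigma\to+\infty$, and $S\le u-1+o(1)$. If it is nonnegative, then \eqref{e:nullscore} gives $S\le u-\ell+o(1)$. The claim follows, and so $g_n(d)\to G_1$. This proves (1).

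\paragraph{The optimal allocation.}
The Fourier series $\|x\|=\frac14-\frac2{\pi^2}\sum_{k\text{ odd}}k^{-2}\cos(2\pi kx)$, summed over positive $k$, gives
\begin{equation}\label{e:series}
G(\gamma)=2-\frac8{\pi^2}\sum_{k\text{ odd}}\frac{1}{k^2}\,\E\exp\big(-2\pi^2k^2\gamma^2b\big)-4z\gamma^2\,\E\sqrt{Q_0}.
\end{equation}
As a function of $\gamma^2$, this is strictly concave, has infinite right derivative at zero, and tends to $-\infty$. So it has a unique maximizer, and $\gamma_*>0$.

Take any sequence of optimal allocations. By \eqref{e:first}, the numbers $|d|n^{-3/4}$ are bounded. Along a subsequence on which they tend to zero, the gain is at most $G_1+o(1)$. Along one on which they tend to $\gamma>0$, the gain tends to $G(\gamma)$. Comparing with the allocations $d=1$ and $d=\lfloor\gamma_*n^{3/4}\rfloor$ proves (3). \qed

\end{document}
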